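# Fixed points and the bandwidth threshold of the average check loss iteration in the partial linear single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimizing average check loss estimation (MACLE) procedure obtains its initial estimator by alternating two quantile regressions, using a $p$-dimensional kernel with bandwidth $b$. Its consistency has been stated for $nb^{p+2}/\log n\to\infty$. We ask where this iteration actually stops. We assume smooth densities, the radial Epanechnikov kernel, polynomial growth of $1/b$ and $nb^p$, and a linear parameter started at its profile value. The iteration is then consistent from every start not orthogonal to the true index if and only if $nb^{p+4/3}\to\infty$. If the upper limit of $nb^{p+4/3}$ is below an explicit constant, every start is returned unchanged, with probability tending to one. When $nb^{p+2}$ tends to zero polynomially, we find the set of fixed directions with its exact constant. The failure is due to the algorithm: the global minimizer of the same criterion, and an estimator using one line search, are consistent as soon as $nb^{p+1}$ grows polynomially.

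**Keywords** Single index · Partial linear · Quantile regression · Alternating minimization · Regression rank scores · Small bandwidth

## 1 Introduction

Semi-parametric models allow a flexible regression function while keeping its nonparametric part low dimensional. A standard example is the partial linear single-index model (PLSIM) of Carroll et al. (1997). Its quantile version is

$$Y=g(X^T\theta_\tau)+Z^T\beta_\tau+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z)=\tau, \tag{1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $|\theta_\tau|=1$ and $g$ is unknown. We fix $p\ge2$, $q\ge0$ and $\tau\in(0,1)$.

In mean regression, Xia et al. (2002) and Xia and Härdle (2006) alternate between local linear fits and a global update of the parameters. Wu et al. (2010) and Kong and Xia (2012, 2014) use such iterations with the check loss. Lv et al. (2015) proposed the MACLE procedure for (1). Its first stage uses a $p$-dimensional kernel and requires no pilot estimator. Their Lemma 1 states that this stage is consistent from any direction not orthogonal to $\theta_\tau$, provided $b\to0$ and $nb^{p+2}/\log n\to\infty$. The same bandwidth condition arises in the bound for the initial estimator of Kong and Xia (2008). Later work studies other estimators and their efficiency; see Ma and He (2016), Zhang et al. (2017) and Luo et al. (to appear).

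Alternating minimization of a nondifferentiable function can stop short of a stationary point; see Kemperman (1984) for median polish and Tseng (2001) for general theory. It is also known that averages of local estimators can work at bandwidths where the local estimators themselves fail (Cattaneo et al. 2014). To our knowledge, neither effect has been quantified for the MACLE iteration.

The two effects interact. A window contains about $m=nb^p$ observations, and its local fit interpolates two of them. Turning the index while holding the fit fixed destroys this interpolation, at a first-order cost proportional to the absolute local slope. When the slopes are mostly noise, this cost is of order $m^{-3/2}$. The gain from turning toward $\theta_\tau$ is of order $b^2$. The two balance when $nb^{p+4/3}$ is of order one.

We make this precise under the assumptions listed in the abstract, and obtain three results.

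1. The condition $nb^{p+4/3}\to\infty$ is necessary and sufficient for consistency of the iteration.
2. When $nb^{p+2}$ tends to zero polynomially, the directions at which the iteration can stop are asymptotically those with $\sin2\alpha\le\kappa_n$. Here $\alpha$ is the angle to $\pm\theta_\tau$, and $\kappa_n$ is an explicit multiple of $(nb^{p+4/3})^{-3/2}$.
3. Replacing the iteration by one line search gives consistency whenever $nb^{p+1}$ grows polynomially.

Section 2 describes the iteration and its fixed points. Section 3 treats the line search, and Sect. 4 gives an example. The conditions and the proofs of the theorems are in Appendix A. The main expansion is proved in Appendix B.

## 2 The iteration and its fixed points

Let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Given an independent sample of size $n$ from (1) and a kernel $H$, put

$$\xi_{ij}=(X_i-X_j)/b,\qquad S_j=\sum_iH(\xi_{ij}),\qquad \omega_{ij}=H(\xi_{ij})/S_j .$$

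Window $j$ consists of the observations with $\omega_{ij}>0$. The average check loss is

$$F(\theta,\beta;a,\gamma)=\frac1n\sum_{j}\sum_{i}\omega_{ij}\rho_\tau(e_{ij}),\qquad e_{ij}=Y_i-a_j-\gamma_j\theta^T\xi_{ij}-Z_i^T\beta , \tag{2}$$

so that $\gamma_j/b$ is the local slope. Write $M(\theta,\beta)=\min_{a,\gamma}F$ and $M_*(\theta)=\min_\beta M(\theta,\beta)$. Both are values of linear programs. With $\mathbb S$ the unit sphere, the iteration is as follows.

**Step 0.** Choose $\theta^0\in\mathbb S$, and let $\beta^0$ minimize $M(\theta^0,\cdot)$.

**Step 1.** Minimize $F$ over $(a,\gamma)$ at the current $(\theta,\beta)$.

**Step 2.** Minimize $F$ over $(\theta,\beta)$ at the current $(a,\gamma)$, and return to Step 1.

Steps 1 and 2 are those of Lv et al. (2015), who leave $\beta^0$ unspecified. Step 2 may be solved over $\mathbb S\times\mathbb R^q$. It may also be solved over $\mathbb R^{p+q}$ and followed by rescaling of $\theta$, keeping the old direction if $\theta=0$. Our results cover both versions and any choice among tied minimizers. An *output* $(\tilde\theta,\tilde\beta)$ is any limit point of the iterates. We impose no sign constraint and measure error by

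$$\alpha(\theta)=\arccos|\theta^T\theta_\tau|\in[0,\pi/2].$$

Call $(\theta,\beta)$ a *fixed point* if it minimizes $F(\cdot,\cdot;a,\gamma)$ over $\mathbb S\times\mathbb R^q$ for some Step 1 solution $(a,\gamma)$ at $(\theta,\beta)$. Call it *locked* if it is the unique minimizer over $\mathbb R^{p+q}$ for every such solution. The iteration never leaves a locked point.

Every Step 1 solution has a *score vector* $(d_{ij})$, which satisfies

$$d_{ij}\in[\tau-1,\tau],\qquad d_{ij}=\psi_\tau(e_{ij})\ \text{ if }e_{ij}\ne0,\qquad \sum_i\omega_{ij}d_{ij}(1,\theta^T\xi_{ij})=0\ \text{ for all }j. \tag{3}$$

These are centered regression rank scores (Gutenbrunner and Jurečková 1992). The directional derivative of the Step 2 objective in the direction $(v,w)\in\mathbb R^{p+q}$ is exactly

$$-G_1^Tv-G_2^Tw+\Phi(v,w), \tag{4}$$

where, with $t_{ij}=\gamma_j\xi_{ij}^Tv+Z_i^Tw$,

$$G_1=\frac1n\sum_{i,j}\omega_{ij}d_{ij}\gamma_j\xi_{ij},\qquad G_2=\frac1n\sum_{i,j}\omega_{ij}d_{ij}Z_i,\qquad \Phi=\frac1n\sum_{e_{ij}=0}\omega_{ij}\{\rho_\tau(-t_{ij})+d_{ij}t_{ij}\}.$$

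By (3), $G_1\perp\theta$ and $\Phi\ge0$. The term $\Phi$ is the cost of leaving the interpolated observations.

Let $f_X$ be the density of $X$, let $f(\cdot|x,z)$ be the conditional density of $\varepsilon$, and put $\varphi(x)=E\{f(0|X,Z)\mid X=x\}$. With $\mu_2=\int t_1^2H(t)dt$ and $\nu_2=\int t_1^2H^2(t)dt$, define

$$\begin{aligned}A&=\mu_2E\{\varphi(X)g'(X^T\theta_\tau)^2\},\\ B&=\frac1{\mu_2^2}\sqrt{\frac{\tau(1-\tau)\nu_2}{2\pi}}\int(t_1^2+\mu_2)|t_2|H^2(t)dt\int_{\mathcal X}\frac{dx}{\varphi(x)\sqrt{f_X(x)}},\end{aligned} \tag{5}$$

where $\mathcal X$ is the support of $X$. We also write

$$m=nb^p,\qquad r=b+m^{-1/2},\qquad \delta_n=b+(mb)^{-1},\qquad P_\theta=I-\theta\theta^T,$$

and $\mathcal B_n=\{\beta:|\beta-\beta_\tau|\le r/\log n\}$. A term is $\tilde O(t_n)$ if its norm is at most $Ct_n(\log n)^C$. The positive constants $c,C$ may change from line to line.

**Lemma 1** *Suppose conditions A.1–A.5 in Appendix A hold. With probability tending to one, $cm\le S_j\le Cm$ for all $j$, and the following hold uniformly over $\theta\in\mathbb S$, $\beta\in\mathcal B_n$, Step 1 solutions and score vectors:*

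$$\max_j\{|a_j-g(X_j^T\theta_\tau)|+|\gamma_j|\}=\tilde O(r), \tag{6}$$

$$G_1=Ab^2(\theta^T\theta_\tau)P_\theta\theta_\tau+\tilde O(br^2),\qquad G_2=-D(\beta-\beta_\tau)+\tilde O(r^2), \tag{7}$$

*where $D$ is a fixed positive definite matrix. If also $mb^2\to0$, then*

$$m^{3/2}\Phi(v,m^{-1/2}w)=N_\theta(v,w)+o(1)(|v|+|w|), \tag{8}$$

*where $N_\theta$ is a nonrandom norm satisfying*

$$N_\theta(v,w)\ge\max\{B|P_\theta v|,\ c(|v|+|w|)\},\qquad N_\theta(v,0)=B|v|\ \text{ for }v\perp\theta . \tag{9}$$

The proof is in Appendix B. Comparing (7) with (8) leads to the quantity

$$\kappa_n=\frac{2B}{Ab^2m^{3/2}}=\frac{2B}{A}\,(nb^{p+4/3})^{-3/2}. \tag{10}$$

**Theorem 1** *Suppose A.1–A.5 hold, and fix $\zeta\in(0,1)$. The following hold with probability tending to one.*

1. *Every fixed point satisfies $\beta-\beta_\tau=\tilde O(r^2)$ and $\sin2\alpha(\theta)=\tilde O(\kappa_n+\delta_n)$.*
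2. *Suppose $nb^{p+2}\le n^{-\eta'}$ for some $\eta'>0$. Then every fixed point satisfies $\sin2\alpha(\theta)\le(1+\zeta)\kappa_n$. Conversely, $(\theta,\beta)$ is locked whenever $\sin2\alpha(\theta)\le(1-\zeta)\kappa_n$ and $\beta$ minimizes $M(\theta,\cdot)$.*

In the setting of part 2, the fixed directions thus form, asymptotically, two caps around $\pm\theta_\tau$ and a band around the equator. These meet and cover the sphere when $\kappa_n$ passes one. The next theorem describes what the iteration returns.

**Theorem 2** *Suppose A.1–A.5 hold, and fix $\zeta\in(0,1)$. With probability tending to one, the following hold simultaneously for all starts in Step 0 and all outputs.*

1. *If $\liminf\kappa_n>1$, every start is returned unchanged.*
2. *If $\kappa_n\to0$ and $|\theta_\tau^T\theta^0|\ge\zeta$, then $\alpha(\tilde\theta)=o(1)$ and $\tilde\beta-\beta_\tau=o(1)$.*
3. *Suppose $nb^{p+2}\le n^{-\eta'}$ for some $\eta'>0$ and $\limsup\kappa_n<1$. Put $\alpha_n=\frac12\arcsin\kappa_n$.*
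   - *(a) If $\alpha(\theta^0)\le(1-\zeta)\alpha_n$ or $\alpha(\theta^0)\ge\pi/2-(1-\zeta)\alpha_n$, the start is returned unchanged.*
   - *(b) If $\alpha(\theta^0)\le\pi/2-\alpha_n-\zeta$, then $\alpha(\tilde\theta)\le(1+\zeta)\alpha_n$.*
   - *(c) If $q=0$ and $\alpha(\theta^0)\ge\alpha_n$, then $\alpha(\tilde\theta)\ge(1-\zeta)\alpha_n$.*

*Moreover, the iteration is consistent from every fixed $\theta^0$ with $\theta_\tau^T\theta^0\neq0$ if and only if $nb^{p+4/3}\to\infty$.*

*Remark 1* For small $\zeta$, parts 3(a) and 3(b) show that the largest error over the starts in 3(b) is $\alpha_n\{1+o_p(1)\}$, for every $q$. For $q=0$, each of these starts outside the caps is carried to the rim of a cap and stops there. We have not proved this last statement for $q\ge1$.

*Remark 2* The usual bandwidth $b\asymp n^{-1/(p+4)}$ is on the consistent side of the threshold. So is the range $n^{-1/(p+4/3)}\ll b\ll n^{-1/(p+2)}$, although there the noise in an individual local slope diverges (Lemma 7).

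## 3 Line search estimation

By (7), the plane spanned by $\theta$ and $G_1$ nearly contains $\theta_\tau$, even when $\theta$ is locked. This suggests replacing the iteration by the following two steps.

**Step 1′.** Solve the linear program of Step 0. Its dual solution is a score vector with $G_2=0$. Compute $G_1$ from it.

**Step 2′.** Take a great circle whose plane contains $\theta^0$ and $G_1$. Let $\check\theta$ minimize $M_*$ over a grid of mesh at most $\delta_n$ on this circle, and let $\check\beta$ minimize $M(\check\theta,\cdot)$.

**Theorem 3** *Suppose A.1–A.5 hold, and fix $\zeta>0$. With probability tending to one, uniformly over $|\theta_\tau^T\theta^0|\ge\zeta$,*

$$\alpha(\check\theta)=\tilde O\Big(b+\frac1{nb^{p+1}}\Big),\qquad \check\beta-\beta_\tau=\tilde O\Big(b^2+\frac1{nb^p}\Big).$$

*The same bounds hold for every global minimizer of $M$.*

*Remark 3* When $nb^{p+2}\le1$, the ratio $\kappa_n/\delta_n$ is of order $(nb^{p+2})^{-1/2}$. Throughout part 3 of Theorem 2, the worst error of the iteration is therefore larger, by a power of $n$, than the error of the minimizer it is meant to compute.

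## 4 An example

For $b=n^{-k}$, Theorems 2 and 3 give the following picture, for starts not orthogonal to $\theta_\tau$.

| Range of $k$ | Iteration | Line search and global minimizer |
|---|---|---|
| $0<k<1/(p+4/3)$ | consistent | consistent |
| $1/(p+4/3)<k<1/(p+1)$ | returns its start | consistent |
| $1/(p+1)\le k<1/p$ | returns its start | not determined here |

Let $X$ be uniform on the unit square, let $\varepsilon\sim N(0,\sigma^2)$ be independent of the covariates, and take $\tau=1/2$. Then $\mu_2=1/6$ and $\nu_2=1/(6\pi)$, and the kernel integral in (5) equals $64/(189\pi^2)$. Hence

$$\kappa_n=\frac{512}{7\sqrt3\,\pi^2}\cdot\frac{\sigma^2}{E\{g'(X^T\theta_\tau)^2\}\,n^{3/2}b^5},$$

where the numerical factor is about $4.28$. The threshold is $b\asymp n^{-3/10}$, while the earlier sufficient condition requires $b\gg(\log n/n)^{1/4}$.

## Appendix A

We use the following conditions.

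**A.1** The support $\mathcal X$ is compact and convex with nonempty interior, and $f_X$ is bounded away from zero on it. The vector $Z$ is bounded, and $E\{\mathrm{Var}(Z|X)\}$ is positive definite.

**A.2** $(X,Z,Y)$ has a density $\lambda(x,z,y)$ with respect to $dx\,dz\,dy$, where $dz$ denotes a finite measure with bounded support. For a bounded integrable function $\bar\lambda$ and all $x,x'\in\mathcal X$,
$$\lambda(x,z,y)\le\bar\lambda(y),\qquad|\lambda(x,z,y)-\lambda(x',z,y)|\le\bar\lambda(y)|x-x'|.$$

**A.3** The density $f(u|x,z)$ is bounded and uniformly Lipschitz in $u$, and $f(0|x,z)$ is bounded away from zero.

**A.4** The function $g$ is twice continuously differentiable, and $E\{g'(X^T\theta_\tau)^2\}>0$.

**A.5** $H$ is the probability density proportional to $(1-|t|^2)_+$. For some $\eta>0$, $b\le n^{-\eta}$ and $m\ge n^\eta$.

*Remark 4* These conditions allow discrete $Z$ and heteroscedastic errors, and require no moment of $\varepsilon$. They are not identical to the conditions of Lv et al. (2015); in particular, we use the radial symmetry of $H$. When $q=0$, all terms involving $Z$ are omitted.

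In this appendix we work on the event of Lemma 1, with $n$ large. Since $Y$ has a conditional density, almost surely no more than $p+q+1$ observations lie on the graph of an affine function of $(x,z)$. Hence, for all $\theta$ and $\beta$,

$$\Phi(v,w)\le\frac Cm\Big(|v|\,\frac1n\sum_j|\gamma_j|+|w|\Big). \tag{11}$$

**Lemma 2** *(a) If some score vector at $(\theta,\beta)\in\mathbb S\times\mathbb R^q$ has $|G_2|\le C/m$, then $\beta\in\mathcal B_n$ and $\beta-\beta_\tau=\tilde O(r^2)$. If $\beta$ minimizes $M(\theta,\cdot)$, every Step 1 solution has a score vector with $G_2=0$.*

*(b) The iterates are bounded. Every output is a fixed point and satisfies $M_*(\tilde\theta)\le M_*(\theta^0)$.*

*Proof* (a) By (3) and the inequality $\rho_\tau(e)\ge de$ for $d\in[\tau-1,\tau]$, the vector $-G_2$ is a subgradient of the convex function $M(\theta,\cdot)$. By (7), its outward radial component on the boundary of $\mathcal B_n$ is at least $cr/\log n$. Monotonicity of subgradients extends this bound to the exterior of $\mathcal B_n$. Since $r/\log n\gg r^2\ge1/m$, we get $\beta\in\mathcal B_n$, and (7) gives the rate. The second assertion is the optimality condition for the joint convex minimization in $(a,\gamma,\beta)$.

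(b) In either version of Step 2,

$$M(\theta^{k+1},\beta^{k+1})\le\min_{\mathbb S\times\mathbb R^q}F(\cdot,\cdot;a^k,\gamma^k)\le M(\theta^k,\beta^k). \tag{12}$$

The radial bound in (a) now shows that $\beta^k$ is bounded. Each window contains $p+1$ affinely independent points $X_i$. Step 1 solutions are therefore bounded for bounded $\beta$, uniformly in $\theta$, and $M$ is continuous. Along a subsequence converging to the output we may assume that $(a^k,\gamma^k)$ converges, and its limit is a Step 1 solution. Passing to the limit in (12) proves (b). □

**Lemma 3** *Uniformly in $\theta\in\mathbb S$,*

$$M_*(\theta)-M_*(\theta_\tau)=b^2\{\tfrac12A\sin^2\alpha(\theta)+\alpha(\theta)\tilde O(\delta_n)\}.$$

*Proof* Let $(a,\gamma,\beta)$ attain $M_*(\theta)$, with residuals $e_{ij}$. Let $d'$ be a score vector with $G_2=0$ for a minimizer at $\theta'$. The linear equations satisfied by $d'$ give

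$$M_*(\theta')=\frac1n\sum_{i,j}\omega_{ij}d'_{ij}\{e_{ij}-\gamma_j\xi_{ij}^T(\theta'-\theta)\}\le M_*(\theta)-\frac1n\sum_{i,j}\omega_{ij}d'_{ij}\gamma_j\xi_{ij}^T(\theta'-\theta).$$

By Lemma 2 and (6), $M_*$ is Lipschitz. As $\theta'\to\theta$, any limit $d$ of $d'$ satisfies the linear equations in (3), and also $\sum\omega_{ij}d_{ij}e_{ij}=\sum\omega_{ij}\rho_\tau(e_{ij})$. It is therefore a score vector at $\theta$.

By (7), the upper derivative of $M_*$ in a unit tangent direction $v$ is at most
$$-Ab^2(\theta^T\theta_\tau)(v^T\theta_\tau)+\tilde O(br^2).$$
Integrate this in both directions along a shortest geodesic between $\theta$ and the nearer of $\pm\theta_\tau$. Since $M_*$ is even and $r^2/b\le2\delta_n$, the result follows. □

*Proof of Theorem 1* At a fixed point, (4) is nonnegative for all $w$ and all $v\perp\theta$. Taking $v=0$ and using (11) gives $|G_2|\le C/m$, so Lemma 2(a) applies. Taking $w=0$ gives
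$$|G_1|\le\sup\{\Phi(v,0):v\perp\theta,\ |v|=1\}.$$
On the other hand, by (7),

$$|G_1|=\tfrac12Ab^2\sin2\alpha(\theta)+\tilde O(br^2). \tag{13}$$

By (6) and (11) the supremum is $\tilde O(r/m)$, which proves part 1.

Under the assumption of part 2, the remainder in (13) is $o(m^{-3/2})$. Thus
$$m^{3/2}|G_1|=B\sin2\alpha(\theta)/\kappa_n+o(1).$$
By (8) and (9) the supremum above is $m^{-3/2}\{B+o(1)\}$. This proves the first assertion.

For the converse, take any Step 1 solution and a score vector with $G_2=0$. Since $G_1\perp\theta$, the derivative (4) in the direction $(v,m^{-1/2}w)$, multiplied by $m^{3/2}$, is at least

$$N_\theta(v,w)-(1-\zeta)B|P_\theta v|-o(1)(|v|+|w|)\ge\{c\zeta-o(1)\}(|v|+|w|).$$

The Step 2 objective is convex, so $(\theta,\beta)$ is its unique minimizer. □

*Proof of Theorem 2* If $\kappa_n\ge c$, then $mb^2\le Cm^{-1/2}$, so part 2 of Theorem 1 applies. This proves part 1. It also proves necessity in the final assertion: along a subsequence with $\kappa_n\ge c$, a start with $0<\sin2\alpha(\theta^0)<c/2$ is returned unchanged. Sufficiency follows from part 2, which we prove next.

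When $\kappa_n$ is bounded, $\delta_n\le b+C\kappa_n^{2/3}b^{1/3}$ is polynomially small. Lemmas 2(b) and 3 then give

$$\alpha(\tilde\theta)\le\alpha(\theta^0)+o(1). \tag{14}$$

Suppose $\kappa_n\to0$. For those $n$ with $mb^2\le n^{-\eta/4}$, part 2 of Theorem 1 gives $\sin2\alpha(\tilde\theta)=o(1)$. For the other $n$ we have $\kappa_n\le Cn^{-\eta/4}$, and part 1 of Theorem 1 gives the same conclusion. By (14), the angle is not near $\pi/2$. Together with the bound on $\beta$ in Theorem 1, this proves part 2.

Part 3(a) follows directly from Theorem 1. That theorem also places $\alpha(\tilde\theta)$ within $\{1+o(1)\}\alpha_n$ of $0$ or $\pi/2$. For the starts in 3(b), the second possibility is excluded by (14).

For 3(c), we show that one step cannot jump far into a cap. Put $\zeta'=\zeta/3$ and suppose $\alpha=\alpha(\theta)\ge(1-\zeta')\alpha_n$. Let $|v|=\ell=\zeta'\alpha$. Holding a Step 1 solution fixed,

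$$F(\theta+v)-F(\theta)+G_1^Tv=\frac1n\sum_{i,j}\omega_{ij}\{\rho_\tau(e_{ij}-t_{ij})-\rho_\tau(e_{ij})+d_{ij}t_{ij}\}. \tag{15}$$

Each bracket is nonnegative, and it is at least $|t_{ij}|/2$ when $0<e_{ij}/t_{ij}<1/2$.

By (8), (9) and (11), $n^{-1}\sum_j|\gamma_j|\ge c_1m^{-1/2}$ for some $c_1>0$. With probability tending to one, only $O(nb)$ of the $X_j$ lie within $b$ of the boundary of $\mathcal X$. By (6) they contribute $o(m^{-1/2})$ to this average. Let $\mathcal J$ consist of the other $j$ with $|\gamma_j|\ge c_1m^{-1/2}/3$. The Cauchy–Schwarz inequality gives $n^{-1}\sum_{\mathcal J}\gamma_j^2\ge c/m$.

For $j\in\mathcal J$, consider the set of $(x,y)$ defined by
$$|\xi|\le1/2,\qquad\xi^Tv\ge\ell/4,\qquad0<e/t<1/2,$$
where $\xi,e,t$ are computed in window $j$. By (6) and A.3, its probability is at least $cm|\gamma_j|\ell/n$. This is at least $cn^{\eta'-1}$, because $\ell\ge c\kappa_n$.

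These sets are intersections of a ball with three half-spaces, so they belong to a fixed VC class. For such a class, the empirical measure $P_n$ satisfies $P_n\ge P-C(P\log n/n)^{1/2}$ on all sets simultaneously, with probability tending to one (Boucheron et al. 2005, Theorem 5.1). Each of our sets thus contains at least $cm|\gamma_j|\ell$ observations, and (15) is at least $c\ell^2/m$.

By (13), $|G_1|\le Cb^2\alpha$. Since $mb^2\to0$, we obtain $F(\theta+v)>F(\theta)$ whenever $|v|=\ell$. By convexity, Step 2 moves less than $\ell$, so it changes the angle by at most $2\zeta'\alpha$. Directions with angle below $(1-\zeta')\alpha_n$ are locked. Every iterate therefore has angle at least $(1-2\zeta')(1-\zeta')\alpha_n\ge(1-\zeta)\alpha_n$. □

*Proof of Theorem 3* By Lemma 2(a) and (7), $\theta_\tau$ is within $\tilde O(\delta_n)$ of the plane in Step 2′. Some grid point thus has angle $\tilde O(\delta_n)$. Comparing it with $\check\theta$ in Lemma 3 gives
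$$\alpha(\check\theta)^2\le\alpha(\check\theta)\tilde O(\delta_n)+\tilde O(\delta_n^2),$$
so $\alpha(\check\theta)=\tilde O(\delta_n)$. For a global minimizer, compare with $\theta_\tau$ itself. Lemma 2(a) gives the bounds for $\beta$. □

## Appendix B

This appendix proves Lemma 1. Near the threshold, one window contributes a term of order $1/m$ to $G_1$, while we need the average to accuracy $o(m^{-3/2})$. We compute the mean by exact leave-one-out and reflection identities, and then use concentration across windows.

Replace the sample by a Poisson process $\Pi$ with intensity $n\lambda$, keeping the factor $1/n$ in all averages. It has exactly $n$ points with probability at least $cn^{-1/2}$, and is then an independent sample. It suffices to prove Lemma 1 for $\Pi$ with failure probability $O(1/n)$. We use the Mecke formula

$$E\sum_{o\in\Pi}h(o,\Pi\setminus\{o\})=\int Eh(o,\Pi)\,n\lambda(o)\,do$$

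and its version for tuples of distinct points (Last and Penrose 2017, Chap. 4). An event is *negligible* if its probability is $O(n^{-K})$ for every $K$.

By this formula, a window at $x$ consists of its center $(0,z_0,y_0)$ and Poisson points $(\xi_i,Z_i,Y_i)$. These have intensity $m\lambda(x+b\xi,z,y)$ on $\Xi_x=\{|\xi|<1:x+b\xi\in\mathcal X\}$. Call the window *interior* if $\Xi_x$ is the whole unit ball. By convexity, the other centers have probability $O(b)$, and every $\Xi_x$ contains a ball of fixed radius inside $\{|\xi|\le1/2\}$.

We drop the index $j$ and write $u_i=\theta^T\xi_i$, $H_i=H(\xi_i)$, $a_0=a-g(x^T\theta_\tau)$ and $\dot g=g'(x^T\theta_\tau)$. The contributions of the window to $G_1$, $G_2$ and $\Phi(v,m^{-1/2}w)$ are

$$T_1=\frac\gamma S\sum H_id_i\xi_i,\qquad T_2=\frac1S\sum H_id_iZ_i,\qquad T_3=\frac1S\sum_{e_i=0}H_i\{\rho_\tau(-t_i)+d_it_i\},$$

where $t_i=\gamma\xi_i^Tv+m^{-1/2}Z_i^Tw$ and $|v|,|w|\le1$.

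Put $Q(x,z)=g(x^T\theta_\tau)+z^T\beta_\tau$ and $\lambda_0(x,z)=\lambda(x,z,Q(x,z))$. Then $\lambda_0$ is Lipschitz in $x$, and $\int\lambda_0dz=f_X\varphi$. The fitted value minus the true quantile at $(\xi,z)$ is

$$s=a_0+\gamma\theta^T\xi-b\dot g\,\theta_\tau^T\xi+z^T(\beta-\beta_\tau)+O(b^2). \tag{16}$$

By A.2 and A.3,

$$\int\psi_\tau\{y-Q(x+b\xi,z)-s\}\lambda(x+b\xi,z,y)\,dy=-\lambda_0(x,z)s+O(s^2+b|s|). \tag{17}$$

**Lemma 4** *For $1\le t\le\log n$ there is an event, depending only on the Poisson points and of probability at least $1-Ce^{-ct^2}$, on which*

$$|S/m-\sigma_x|+|a_0|+|\gamma|+m^{-1}\Big|\sum H_id_i(\xi_i,Z_i)\Big|\le Ctr,\qquad\sigma_x=f_X(x)\int_{\Xi_x}H\ge c.$$

*The bound holds for all $\theta\in\mathbb S$, $\beta\in\mathcal B_n$, solutions and scores. It holds for any center, and also after one arbitrary point is added.*

*Proof* Let $\chi$ be $1$ or a coordinate of $(\xi,z)$, and let $L$ range over affine functions. The functions $H\chi$, $H\chi I\{y<L(\xi,z)\}$ and $H\chi I\{y\le L(\xi,z)\}$ form a bounded VC class. Their sums over the Poisson points are all within $Ct\sqrt m$ of their means, with the stated probability. This follows from Poisson tail bounds and, given the number of points, the sub-Gaussian bound for bounded VC classes (van der Vaart and Wellner 1996, Theorem 2.14.9).

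This gives the bound for $S$. It also shows that the zero residuals of any affine fit have total $H$-weight $O(t\sqrt m)$.

The matrix $\int_{\Xi_x}H(1,u)^T(1,u)d\xi$ is uniformly positive definite. By (16) and (17), on the circle $|(a_0,\gamma)|=C_1tr$ the outward derivative of $\sum H_i\rho_\tau(e_i)$ is at least $mtr\{cC_1-C-o(1)\}$. This is positive for large $C_1$, so convexity confines all solutions to the disc. Applying (17) again bounds the score sums. The center and the added point change each sum by $O(1)$. □

Call the event with $t=\log n$ *good*; its complement is negligible. Inside expectations we truncate $\gamma$ to $[-1,1]$, and set $T_1,T_2,T_3$ to zero if the window has fewer than four points. This makes them bounded and changes nothing on the good event.

Given $\epsilon\in(0,1)$, call a window *regular* at $(\theta,\beta)$ if the following hold.

- (i) $H_i\ge\epsilon$ and $|u_i-u_k|\ge\epsilon$ for all $i\ne k$.
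- (ii) The fit through any two points leaves all other residuals at least $\epsilon^2$ in absolute value.
- (iii) For each such fit, the two values of $d$ determined by the linear equations in (3) are at least $\epsilon^2$ away from $\tau$ and $\tau-1$.

**Lemma 5** *Fix $(\theta,\beta)$ and the center. The probability that the window has at least four points and is not regular is at most $n^C\epsilon^{1/2}$. In particular, a window with at least four points almost surely has a unique solution. This solution has exactly two zero residuals, and their scores are unique and lie in $(\tau-1,\tau)$.*

*Proof* Use the Mecke formula, the bound $\lambda\le\bar\lambda$, and a union bound over tuples of at most three points. Condition (i) fails with probability at most $n^C\epsilon$. Given (i), a residual in (ii) is affine in the response of one of the Poisson points involved, with absolute slope at least $\epsilon/2$. This gives the same bound for (ii).

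For (iii), the fit through $i$ and $k$ has
$$H_id_i(u_i-u_k)=-\sum_{l\ne i,k}H_l\psi_\tau(e_l)(u_l-u_k).$$
Choose a Poisson point $l\ne i,k$, and fix everything except $P_\theta\xi_l$. The right side is affine in $H_l$ with absolute slope at least $c\epsilon$. Failure of (iii) for $d_i$ confines $H_l$ to two intervals of length $C\epsilon$. Since $p\ge2$, it confines $P_\theta\xi_l$ to a set of measure $C\epsilon^{1/2}$.

Finally, the linear program has a solution interpolating two points, and interior scores at both points force uniqueness. Let $\epsilon\to0$. □

**Lemma 6** *Let $\bar z(x)=\int z\lambda_0dz/\int\lambda_0dz$ and $D(x)=f_X(x)^{-1}\int(z-\bar z)(z-\bar z)^T\lambda_0dz$. Uniformly in $\theta\in\mathbb S$, $\beta\in\mathcal B_n$ and the center,*
$$ET_2=-D(x)(\beta-\beta_\tau)+\tilde O(r^2).$$
*For interior windows,*
$$ET_1=b^2\mu_2\varphi(x)\dot g^2(\theta^T\theta_\tau)P_\theta\theta_\tau+\tilde O(br^2).$$

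*Proof* A nonzero residual has the same sign as its leave-one-out residual; compare Gibbs et al. (2025, Proposition 3.1). To see this, let $L_{-i}$ be the weighted loss without point $i$. If $e_i>0$, the full fit minimizes $L_{-i}+\tau H_ie_i$, because this convex function agrees with the full loss nearby. Comparison with a minimizer of $L_{-i}$ shows that the leave-one-out residual is at least $e_i$. The case $e_i<0$ is symmetric.

Only $O(1)$ residuals vanish. For bounded $\chi(\xi,z)$, the Mecke formula, (17) and Lemma 4 therefore give

$$E\sum H_id_i\chi(\xi_i,Z_i)=-m\iint H\chi\,\bar s\,\lambda_0\,d\xi\,dz+\tilde O(mr^2), \tag{18}$$

where $\bar s$ is the expectation of (16) restricted to the good event. This remains valid with one arbitrary added point.

Since $\sum H_id_i=0$, on the good event
$$T_2=(m\sigma_x)^{-1}\sum H_id_i(Z_i-\bar z)+\tilde O(r^2).$$
Take $\chi=z-\bar z$ in (18). The terms of (16) that do not involve $z$ integrate to zero, which proves the first assertion.

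For an interior window, take $\chi=\theta^T\xi$. The left side of (18) vanishes by (3), so

$$E\gamma=b\dot g\,\theta^T\theta_\tau+\tilde O(r^2), \tag{19}$$

again with or without an added point.

Now fix a unit vector $v\perp\theta$. Add a point $(\xi,z,y)$ to the window. Let $\gamma^+$ and $S^+$ be the resulting slope and total weight, and let $d^+$ be the score of the added point. Put $U(\xi,z,y)=mE(\gamma^+d^+/S^+)$. The Mecke formula gives
$$Ev^TT_1=\iiint U\,H(\xi)\,v^T\xi\;\lambda(x+b\xi,z,y)\,d\xi\,dz\,dy.$$

The local problem depends on $\xi$ only through $\theta^T\xi$ and $|\xi|$. Thus $UH$ is invariant under the reflection $\xi'=\xi-2(v^T\xi)v$. We may therefore replace $\lambda$ in the integral by
$$\Delta=\tfrac12\{\lambda(x+b\xi,z,y)-\lambda(x+b\xi',z,y)\},\qquad|\Delta|\le b\bar\lambda(y).$$

By Lemma 4, $U=\tilde O(r)$. If $|y-Q(x,z)|>Cr\log n$, then $d^+=\psi_\tau\{y-Q(x,z)\}$ on the good event, and (19) gives
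$$U=\psi_\tau\{y-Q(x,z)\}\,b\dot g\,\theta^T\theta_\tau/f_X(x)+\tilde O(r^2).$$
The remaining values of $y$ form an interval of length $\tilde O(r)$. Hence
$$Ev^TT_1=\frac{b\dot g\,\theta^T\theta_\tau}{f_X(x)}\iiint\psi_\tau\{y-Q(x,z)\}H(\xi)\,v^T\xi\;\Delta\,d\xi\,dz\,dy+\tilde O(br^2).$$

Undo the reflection and apply (17) with $s=Q(x,z)-Q(x+b\xi,z)$. The last integral equals $bf_X(x)\varphi(x)\mu_2\dot g\,v^T\theta_\tau+O(b^2)$. Since $\theta^TT_1=0$, the proof is complete. □

The next lemma gives the limit law of the interpolated points and their scores. The method, an exact density formula followed by a local limit theorem, follows Koenker and Bassett (1978) and Portnoy (2012).

**Lemma 7** *Suppose $mb^2\to0$. Consider any sequence of interior windows, centers and parameters with $\beta\in\mathcal B_n$, along which $x$ and $\theta$ converge. List the two interpolated points in random order. Then $\sqrt m\gamma$, $(\xi_1,\xi_2)$, $z_1$, $z_2$, $d_1$, $d_2$ converge jointly to independent limits with the following laws:*

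- *$\Gamma_x\sim N\big(0,\tau(1-\tau)\nu_2/\{f_X(x)\varphi(x)^2\mu_2^2\}\big)$ for $\sqrt m\gamma$;*
- *density $H(\xi_1)H(\xi_2)(u_1-u_2)^2/(2\mu_2)$ for $(\xi_1,\xi_2)$;*
- *density $\lambda_0(x,z)/\{f_X(x)\varphi(x)\}$ for each $z_i$;*
- *the uniform law on $(\tau-1,\tau)$ for each $d_i$.*

*Proof* Rotate coordinates so that $\theta$ is constant. For a candidate pair of points, let $t=\sqrt m(a_0,\gamma)^T$ describe the fit through them. Let $R=\sum H_l\psi_\tau(e_l)(1,u_l)^T$, summed over the other points. Almost surely, the pair is the interpolated pair exactly when the solution of
$$H_1d_1(1,u_1)^T+H_2d_2(1,u_2)^T=-R$$
lies in $(\tau-1,\tau)^2$.

Let $\Psi\ge0$ be a bounded continuous function of $t$ and of $(\xi_i,z_i,d_i)$, $i=1,2$. Apply the Mecke formula to pairs of Poisson points, and change variables by $dy_1dy_2=m^{-1}|u_1-u_2|dt$. This gives

$$E\Psi\ge\frac12\int mE\big[\Psi I\{d\in(\tau-1,\tau)^2\}\big]\,|u_1-u_2|\prod_{i=1}^2\lambda(x+b\xi_i,z_i,y_i)\,d\xi_i\,dz_i\;dt. \tag{20}$$

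The inequality arises because pairs containing the center are omitted.

For fixed $t$, the vector $R$ is a compound Poisson sum with bounded jumps, plus one bounded term. By (16) and (17), $R/\sqrt m$ converges to $N(-Jt,\Sigma)$, where
$$J=f_X\varphi\,\mathrm{diag}(1,\mu_2),\qquad\Sigma=\tau(1-\tau)f_X\,\mathrm{diag}\Big(\int H^2,\nu_2\Big).$$

The jump measure divided by $m$ converges in total variation to that of $V=H(\xi)\psi\,(1,u)^T$. Here $\xi$ has intensity $f_X(x)d\xi$ on the unit ball, and $\psi$ equals $\tau$ or $\tau-1$ with probabilities $1-\tau$ and $\tau$. For $k\in\mathbb R^2\setminus\{0\}$, the function $k^TV$ is continuous and nonconstant in $\xi$, so $1-\cos k^TV$ has positive integral. Since $\Sigma$ is nonsingular, it follows that $|Ee^{ik^TR}|\le e^{-cm|k|^2}$ on each compact set of $k$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Fourier inversion and dominated convergence now give, as in Stone (1965),

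$$mEh(R)\to\phi_\Sigma(Jt)\int h \tag{21}$$

for continuous integrable $h$ with compactly supported Fourier transform. Fix a strictly positive such $h_0$ and apply (21) to $h_0(R)e^{ik^TR}$. Lévy's continuity theorem then extends (21) to all bounded, compactly supported, almost everywhere continuous $h$.

The map $d\mapsto R$ has Jacobian $H_1H_2|u_1-u_2|$. By (20), (21) and Fatou's lemma, $\liminf E\Psi$ is at least the integral of $\Psi$ against the density
$$\tfrac12H_1H_2(u_1-u_2)^2\lambda_0(x,z_1)\lambda_0(x,z_2)\,\phi_\Sigma(Jt)\,I\{d\in(\tau-1,\tau)^2\}.$$
Its total mass is $(f_X\varphi)^2\mu_2/\det J=1$. Applying the same bound to $\sup\Psi-\Psi$ proves convergence to this law, which has the stated factors. □

*Proof of Lemma 1* By Lemma 4 and the Mecke formula, all windows are good outside a negligible event. This gives (6) and the bounds on $S_j$. On the good event,

$$T_1=\tilde O(r^2),\qquad T_2=\tilde O(r),\qquad T_3=\tilde O(r/m). \tag{22}$$

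*Means.* Average Lemma 6 over the center, using (22) for $T_1$ in the windows that are not interior. This gives (7) for the means, with $D=ED(X)$. The matrix $D$ is positive definite by A.1 and A.3.

Suppose $mb^2\to0$. On the good event, $m^{3/2}T_3\le C(1+\sqrt m|\gamma|)$, so $m^{3/2}T_3$ is uniformly integrable by Lemma 4. For $d$ uniform on $(\tau-1,\tau)$ we have $E\{\rho_\tau(-t)+dt\}=|t|/2$. Lemma 7 holds along arbitrary sequences, and the windows that are not interior contribute $\tilde O(b)$. The mean of the left side of (8) is therefore, uniformly, within $o(1)$ of

$$N_\theta(v,w)=\int_{\mathcal X}E\big\{H(\xi)\,|\Gamma_x\xi^Tv+z^Tw|\big\}\,dx.$$

Here $\xi$ has density $H(\xi)\{(\theta^T\xi)^2+\mu_2\}/(2\mu_2)$, and $\Gamma_x$ and $z$ are independent of it and distributed as in Lemma 7.

For $v\perp\theta$, direct evaluation gives $N_\theta(v,0)=B|v|$. Averaging over the sign of $P_\theta\xi$ gives $N_\theta(v,w)\ge B|P_\theta v|$. By A.1, $N_\theta$ vanishes only at zero, and compactness gives the remaining bound in (9).

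*Uniformity.* Take $\epsilon=n^{-K}$ with $K$ large. Cover the range of $(\theta,\beta,v,w)$ by polynomially many cells of diameter $\epsilon^6$, and choose a point in each.

Suppose a window is good, and regular at the chosen point. Across the cell, the fit through its two interpolated points changes by $O(\epsilon^5)$, so no other residual changes sign. The two scores change by $O(m\epsilon^3)$, so they remain interior. The same pair thus gives the unique solution throughout the cell, and $T_1,T_2,T_3$ vary by $O(\epsilon)$.

For each coordinate of these statistics, take the supremum and the infimum over the cell and over all solutions and scores. Truncate them at the bounds (22). By Lemma 5, the means of these upper and lower brackets differ from the mean at the chosen point by $O(n^{-10})$, if $K$ is large enough.

Partition $\mathbb R^p$ into cubes of side $b$. Of these, $O(b^{-p})$ meet $\mathcal X$. Sum a bracket over the centers in each cube, and replace the sum by zero on the negligible event that the cube contains more than $Cm$ points. This sum depends only on that cube and its neighbors. The cubes therefore split into $3^p$ classes, within each of which the sums are independent.

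By Hoeffding's inequality, outside a negligible event the average bracket differs from its mean by at most $\tilde O(b^{p/2})$ times its bound in (22). A union bound covers all cells. Since $p\ge2$, the resulting errors are $\tilde O(br^2)$ for $G_1$, $\tilde O(br)$ for $G_2$ and $\tilde O(br/m)$ for $\Phi$. This proves (7) and, by homogeneity in $(v,w)$, also (8). □

## References

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Carroll, R. J., Fan, J., Gijbels, I., Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92, 477–489.

Cattaneo, M. D., Crump, R. K., Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory*, 30, 176–200.

Gibbs, I., Cherian, J. J., Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

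Gutenbrunner, C., Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, 20, 305–330.

Kemperman, J. H. B. (1984). Least absolute value and median polish. In *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series, 5, 84–103.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Kong, E., Xia, Y. (2008). Quantile estimation of a general single-index model. arXiv:0803.2474.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, 28, 730–768.

Kong, E., Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics*, 42, 1657–1688.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

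Lv, Y., Zhang, R., Zhao, W., Liu, J. (2015). Quantile regression and variable selection of partial linear single-index model. *Annals of the Institute of Statistical Mathematics*, 67. doi:10.1007/s10463-014-0457-x.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, 44, 1234–1268.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *The Annals of Statistics*, 40, 1714–1736.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *The Annals of Mathematical Statistics*, 36, 546–551.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109, 475–494.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

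Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, 101, 1607–1621.

Xia, Y., Härdle, W. (2006). Semi-parametric estimation of partially linear single-index models. *Journal of Multivariate Analysis*, 97, 1162–1184.

Xia, Y., Tong, H., Li, W. K., Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64, 363–410.

Zhang, Y., Lian, H., Yu, Y. (2017). Estimation and variable selection for quantile partially linear single-index models. *Journal of Multivariate Analysis*, 162, 215–234.
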